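# Grasping and Fixturing Within a Constant Factor of Optimal: Nine Contacts for Smooth Objects, Ten for Convex Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seven frictionless contacts can put a typical solid in force closure, but closure does not limit the forces that they must apply. We determine how many point contacts are needed to attain a fixed fraction, independent of the object, of the best Ferrari–Canny quality $Q_1$ attainable with arbitrarily many contacts. The quantitative Steinitz theorem shows that twelve are enough. We prove that the exact number is nine for objects with connected $C^1$ boundary, ten for convex objects touched away from edges and corners, and twelve for general polyhedra touched on their faces. In $\mathbb R^n$ the numbers are $n^2$, $n^2+1$ and $n^2+n$. The upper bounds hold in every norm on wrench space, with a fraction that depends only on $n$ and an upper bound on friction. The lower bounds are for frictionless contacts, in the norm given by the minimum-volume ellipsoid of the contact wrenches. The fraction comes from a compactness argument and is not explicit. For ten frictionless contacts on a smooth solid, a direct construction attains the fraction $1/220$ in any given ellipsoidal norm.

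## 1 Introduction

The designer of a hand or a fixture has to decide how many contacts it will make. The classical answer concerns force closure. Without friction, a solid needs at least seven contacts, and seven suffice for broad classes of shapes [10, 11].

Schulman, Goldberg and Abbeel [15] pointed out that a fragile object may call for more contacts, because they lower the forces. They gave algorithms for placing a prescribed number of contacts, and proposed to measure disturbances in a norm adapted to the object. This leaves open what number to prescribe. If seven well-placed contacts were always within a constant factor of the best possible grasp, further contacts would mainly share the load. If not, one more contact could lower the forces by an arbitrarily large factor, and we would like to know when this stops happening.

This paper answers the question, with the following results.

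- Nine contacts attain a universal fraction of the best quality on every solid with connected $C^1$ boundary. Ten do so on every convex solid, without touching edges or corners. To our knowledge, the best earlier bound in both cases was twelve.
- For frictionless contacts and the norm of [15], neither number can be lowered, and for general polyhedra twelve cannot be lowered. We obtain the exact numbers in every dimension. In the plane they are four, five and six.
- For smooth objects and ellipsoidal norms, one additional contact gives an explicit fraction.
- From these thresholds on, the optimal peak force with $k$ frictionless or Coulomb contacts is, up to a factor independent of the shape, $1/k$ times the optimal total force.

## 2 Related Work

Mishra, Schwartz and Sharir [12] used the fact that uniform pressure exerts no net wrench, together with Steinitz's theorem, to obtain closure with twelve frictionless contacts on piecewise smooth solids without continuous rotational symmetry. Markenscoff, Ni and Papadimitriou [10] reduced the number to seven under general conditions, and Meyer [11] gave a seven-finger algorithm for convex polyhedra. These results do not compare the grasp with the best one.

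Bárány, Katchalski and Pach [2] proved the quantitative Steinitz theorem: if the convex hull of a set in $\mathbb R^d$ contains the unit ball, then the hull of some $2d$ of its points contains a concentric ball whose radius depends only on $d$. Kirkpatrick, Mishra and Yap [9] applied it to grasping, where $d=6$, and treated larger numbers of points. Ivanov and Naszódi [7] obtained a polynomial radius, and Ivanov [6] recently proved a colorful version. None of these theorems uses fewer than $2d$ points, and for arbitrary sets none can. Selection algorithms [15, 16] address the different question of competing with the best grasp of a given size.

Two of our tools come from earlier work. The normalization in Proposition 1 is the change of the center of polarity used in [7]. Counting with positive circuits belongs to the theory of positive bases [3, 13]. Our use of connectedness is in the spirit of Fenchel's improvement of Carathéodory's theorem [1, 5], although the argument is different.

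## 3 Background: Objects, Contacts and Quality Metrics

Fix $n\ge2$, and put $m=n(n-1)/2$ and $d=n+m$. A force $f\in\mathbb R^n$ applied at $x$ has wrench
$$w(x,f)=(f,\;x\wedge f)\in\mathbb R^d,\qquad (x\wedge f)_{il}=x_if_l-x_lf_i\quad(i<l).$$
We write $B$ for the Euclidean unit ball and $h_A(y)=\sup_{a\in A}y\cdot a$ for the support function.

We consider three classes of objects $K\subset\mathbb R^n$, each with its allowed contact points.

- A *smooth object* is a compact region bounded by a connected $C^1$ hypersurface. Every boundary point is allowed.
- A *convex object* is a compact convex set with nonempty interior. A boundary point is allowed if it has a unique supporting hyperplane.
- A *polyhedron* is a finite union of full-dimensional convex polytopes, with connected interior. A boundary point is allowed if $K$ coincides with a half-space near it.

An allowed point $x$ has an inward unit normal $u(x)$ and a *normal wrench* $w_x=w(x,u(x))$. A *contact model with bound* $\Lambda$ assigns to each allowed $x$ a compact convex set of forces $F_x$ such that
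$$\{0,u(x)\}\subseteq F_x\subseteq\Lambda B .$$
Frictionless contact is the case $F_x=[0,u(x)]$, with $\Lambda=1$. Coulomb friction with coefficient $\mu$ and normal force at most $1$ has $\Lambda=\sqrt{1+\mu^2}$. The definition also covers anisotropic friction that varies from point to point.

For a finite set $S$ of allowed points, put
$$W_x=\{w(x,f):f\in F_x\},\qquad C(S)=\operatorname{conv}\bigcup_{x\in S}W_x .$$
Let $X$ be the union of all the $W_x$, and let $C$ be its closed convex hull.

Given a norm on wrench space with unit ball $D$, the residual radius of a compact convex set $A\ni0$ is
$$r_{\rm res}(A)=\max\{r\ge0:rD\subseteq A\}=\min_{|y|=1}\frac{h_A(y)}{h_D(y)} .\tag{1}$$
The quality metrics of [4, 9], and our benchmark, are
$$Q_1(S)=r_{\rm res}(C(S)),\qquad Q_\infty(S)=r_{\rm res}\Big(\sum_{x\in S}W_x\Big),\qquad Q^*=r_{\rm res}(C).$$
Thus $Q^*$ is the supremum of $Q_1$ over grasps of all sizes. Since every $W_x$ contains $0$,
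$$Q_1(S)\le Q_\infty(S)\le|S|\,Q_1(S).\tag{2}$$

Following [15], the *natural norm* has as its unit ball the minimum-volume ellipsoid containing $C$, translated to the origin. Qualities in this norm are unchanged by linear changes of wrench coordinates. John's theorem [8] gives
$$\tfrac12(C-C)\subseteq D\subseteq\tfrac d2(C-C).\tag{3}$$
Our disturbance balls are always centered at the origin. We do not treat the gravity offset considered in [15].

## 4 The Number of Contacts

Define the threshold $k_0$ of each class by the following table.

| class | plane | space | $\mathbb R^n$ |
|---|---|---|---|
| smooth objects | 4 | 9 | $n^2=2d-n$ |
| convex objects | 5 | 10 | $n^2+1=2d-n+1$ |
| polyhedra | 6 | 12 | $n^2+n=2d$ |

**Theorem 1.** *Let $n\ge2$ and fix one of the three classes.*

*(a) For every $\Lambda\ge1$ there is $c=c(n,\Lambda)>0$ with the following property. Every object in the class, with any contact model with bound $\Lambda$, has a set $S$ of at most $k_0$ allowed points such that $Q_1(S)\ge c\,Q^*$ in all norms simultaneously.*

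*(b) For every $\varepsilon>0$ the class contains a frictionless object such that, in the natural norm, $Q^*>0$ and $Q_1(S)\le\varepsilon Q^*$ whenever $|S|<k_0$. The smooth example can be taken convex and $C^\infty$, and the convex example can be taken to be a polytope.*

Part (a) for polyhedra is essentially the quantitative Steinitz theorem. Sections 5 and 6 prove part (a), and Section 7 proves part (b).

## 5 Contact Selection as a Positive Spanning Problem

In this section we reduce Theorem 1(a) to a qualitative question about limits of wrench sets. The three propositions are proved in the appendix.

A set $Y$ *positively spans* a subspace if its nonnegative combinations form that subspace. If $Y$ positively spans $\mathbb R^d$, let $\sigma(Y)$ be the least size of a subset that does so too. Steinitz's theorem states that $\sigma(Y)\le2d$.

The hull $C$ may be very elongated, and the origin may be very close to its boundary. The first proposition removes both defects. We call a continuous function $G$ *homogeneous* if $G(\lambda z)=\lambda G(z)$ for all $\lambda\ge0$.

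**Proposition 1.** *Suppose that $0\in\operatorname{int}C$. There is a continuous map $\phi:C\to B$ that sends segments onto segments and has the following properties.*

*(i) $h_{\phi(X)}(z)\ge1/d$ for every unit vector $z$.*

*(ii) If $Z\subseteq X$ is finite and $\operatorname{conv}\phi(Z)\supseteq\rho B$ with $\rho>0$, then $\operatorname{conv}(Z\cup\{0\})\supseteq\rho\,(C\cap-C)$.*

*(iii) $|\phi(w_x)|\ge1/(d(\Lambda+1))$ for every allowed $x$.*

*(iv) Let $\nu$ be a probability measure on the normal wrenches with mean zero, and let $\pi$ be a linear map with $|\pi w|\le\Lambda'$ on $X$. Then there are a probability measure $\nu'$ on the points $\phi(w_x)$ with mean zero and a linear map $\pi'$ with $\|\pi'\|\le d\Lambda'$ such that, for every homogeneous $G$,*
$$\int G(\pi'y)\,d\nu'(y)=\int G(\pi w)\,d\nu(w).$$

If $0\notin\operatorname{int}C$, then $Q^*=0$ and there is nothing to prove. Otherwise $Q^*D\subseteq C\cap-C$ for every norm, so it is enough to find $S$ with
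$$C(S)\supseteq c\,(C\cap-C).\tag{4}$$

Suppose that no constant works. Then there are objects $K_t$, $t=1,2,\dots$, for which no $k_0$ contacts satisfy (4) with $c=1/t$. We may move and rescale each $K_t$, because this acts linearly on wrenches. Along a subsequence, the closures of $\phi_t(X_t)$ converge in the Hausdorff metric to a compact set $Y$. By (i), $Y$ positively spans $\mathbb R^d$.

If $\sigma(Y)\le k_0$, then the hull of at most $k_0$ points of $Y$ contains a ball $2\rho B$. For large $t$, the hull of nearby points of $\phi_t(X_t)$ contains $\rho B$. Each of these points comes from one contact, so (ii) gives (4) with $c=\rho$, a contradiction. **It therefore suffices to show that $\sigma(Y)\le k_0$.** For polyhedra this is Steinitz's theorem.

For the other classes we carry information to the limit through (iv). Given $\nu_t$ and $\pi_t$ with a common bound $\Lambda'$, pass to a subsequence along which $\nu_t'\to\nu'$ weakly and $\pi_t'\to\pi'$. Then $\nu'$ is a probability measure on $Y$ with mean zero, and for homogeneous $G$,
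$$\int G(\pi'y)\,d\nu'(y)=\lim_t\int G(\pi_tw)\,d\nu_t(w).\tag{5}$$

The next two propositions turn this information into savings over $2d$.

**Proposition 2.** *Let $r\ge1$. If $Y$ positively spans $\mathbb R^d$ and is not contained in finitely many subspaces of dimension less than $r$, then $\sigma(Y)\le2d-r+1$.*

**Proposition 3.** *Let $Y$ be compact and positively span $\mathbb R^d$, where $d>n$. Suppose that there are a compact connected set $Y_0\subseteq Y\setminus\{0\}$, a probability measure $\nu$ on $Y_0$ with mean zero, and a linear map $\pi:\mathbb R^d\to\mathbb R^n$ such that:*

*(A) every point of $Y$ is joined to some point of $Y_0$ by a segment in $Y$;*

*(B) $\nu(\ker\pi)<1$, and $\nu\{y:\pi y\in H\setminus\{0\}\}=0$ for every linear hyperplane $H\subset\mathbb R^n$.*

*Then $\sigma(Y)\le2d-n$.*

## 6 Upper Bounds for Smooth and Convex Objects

### Smooth objects

We verify the hypotheses of Proposition 3.

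The sets $\{\phi_t(w_x):x\in\partial K_t\}$ are compact and connected. Along a subsequence they converge to a compact connected set $Y_0\subseteq Y$, which avoids $0$ by Proposition 1(iii). Every point of $\phi_t(W_x)$ is joined to $\phi_t(w_x)$ by a segment in $\phi_t(W_x)$. Taking limits of these segments gives (A).

To construct the measure, let $K$ be a smooth object and put $g(u)=\min_{x\in K}u\cdot x$. For almost every unit vector $u$ the minimizer is unique and equals $x(u)=\nabla g(u)$. The inward normal at $x(u)$ is $u$. Let $u$ be uniform on the sphere. The force $u$ has mean zero. For every skew-symmetric matrix $\Omega$, rotation invariance and dominated convergence give
$$0=\frac{d}{ds}\Big|_{s=0}\int g(e^{s\Omega}u)\,du=\int x(u)\cdot\Omega u\,du,$$
so the torque $x(u)\wedge u$ has mean zero as well.

Let $\nu_t$ be the law of $w_{x(u)}$ for $K_t$, and let $\pi_t(f,\tau)=f$, which is bounded by $\Lambda$ on $X_t$. The limit $\nu'$ is carried by $Y_0$, and (5) becomes
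$$\int G(\pi'y)\,d\nu'(y)=\int G(u)\,du .$$
The choice $G(z)=|z|$ shows that $\nu'(\ker\pi')<1$. For a hyperplane $H$, take $G(z)=\max\{0,\,|z|-\operatorname{dist}(z,H)/\delta\}$ and let $\delta\to0$. This gives $\int_{\pi'y\in H}|\pi'y|\,d\nu'=0$, which completes (B). Hence $\sigma(Y)\le2d-n$. ∎

### Convex objects

Here the allowed normals may form a finite set, and the normal wrenches need not be connected. We use surface area in place of the uniform measure on directions, and apply Proposition 2 with $r=n$.

By John's theorem we may move and rescale $K_t$ so that it lies between an ellipsoid and $n$ times that ellipsoid, where the ellipsoid is centered at the origin and has semi-axes $a_1\ge\dots\ge a_n=1$ along the coordinate axes. Along a subsequence there is $j$, with $0\le j<n$, such that $a_i\to\infty$ for $i\le j$ and the other $a_i$ stay bounded. Put
$$M_t=\operatorname{diag}(a_1,\dots,a_j,1,\dots,1),\qquad L_t=M_t^{-1}K_t .$$
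The bodies $L_t$ contain $B$ and are uniformly bounded, so we may assume that $L_t\to L$. Also $M_t^{-1}\to N$, the orthogonal projection onto the last $n-j$ coordinates.

Define $\pi_t(f,\tau)=(Nf,\tau')$, where for $i<l$
$$\tau'_{il}=\begin{cases}0&l\le j,\\ \tau_{il}/a_i&i\le j<l,\\ \tau_{il}&j<i.\end{cases}$$
For the wrench $w(M_tp,f)$, the middle case equals $p_if_l-p_lf_i/a_i$. Therefore
$$\pi_t\,w(M_tp,f)=w(p,Nf)+o(1)|f|\quad\text{uniformly for }p\in L_t .\tag{6}$$
In particular, the maps $\pi_t$ have a common bound on the sets $X_t$.

Let $\nu_t$ be the law of $w_x$ when $x$ is distributed on $\partial K_t$ in proportion to area. Almost every boundary point is allowed, and $\nu_t$ has mean zero by the divergence theorem. Write $\hat u(p)$ for the inward normal of $L_t$ or $L$. Under $x=M_tp$ we have
$$u(x)\,dA(x)=\det M_t\cdot M_t^{-1}\hat u(p)\,dA(p).$$
The surface integral of a continuous function of $(p,\hat u(p))$ is continuous under convergence of convex bodies with interior points. This is the weak continuity of support measures [14, Section 4.2]. So (5) and (6) give
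$$\int G(\pi'y)\,d\nu'(y)=\frac{\int_{\partial L}G\big(w(p,N\hat u(p))\big)\,dA}{\int_{\partial L}|N\hat u(p)|\,dA}.\tag{7}$$
The denominator is positive, since it is at least twice the area of the projection of $L$ along the last axis.

Suppose that $Y$ lies in finitely many subspaces of dimension at most $n-1$, and let $E_1,\dots,E_s$ be their images under $\pi'$. For $G(z)=\min_i\operatorname{dist}(z,E_i)$, the left side of (7) vanishes. Hence, for one of these subspaces $E$, the set
$$Z=\{p\in\partial L\text{ allowed}:\ N\hat u(p)\ne0,\ \ w(p,N\hat u(p))\in E\}$$
has positive area.

For $p\in Z$ we have $\hat u\cdot N\hat u>0$. Thus $p$ is the entry point of an oriented line that meets the interior of $L$ and whose unit-force wrench lies in $E$. A line is determined by this wrench. These wrenches lie in $\{(f,\tau)\in E:|f|=1\}$, a manifold of dimension at most $n-2$.

The entry point is a locally Lipschitz function of the wrench. To see this, fix an interior point $o$ of $L$ on one such line, and let $\gamma$ be the gauge of $L$ about $o$, which is convex and Lipschitz. The point of a nearby line closest to $o$ depends smoothly on the wrench and has $\gamma\le1/2$. By convexity, $\gamma$ crosses the level $1$ along that line with slope at least $1/(2\operatorname{diam}L)$ in absolute value. This gives the Lipschitz bound.

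It follows that $Z$ has Hausdorff dimension at most $n-2$, which contradicts its positive area. Proposition 2 now gives $\sigma(Y)\le2d-n+1$, and Theorem 1(a) is proved. ∎

## 7 Objects That Need Every Contact

All our examples use the following observation. Suppose that the normal wrenches of a sequence of frictionless objects converge in Hausdorff distance, after invertible linear maps, to a compact positively spanning set $Y$ with $\sigma(Y)\ge k$. In the new coordinates, the hulls $C$ eventually lie between two fixed balls about the origin. By (3), the same is true of the natural unit balls, so $Q^*$ is bounded below. On the other hand,
$$\sup_{|S|<k}Q_1(S)\to0,$$
since otherwise a limit of grasps would give fewer than $k$ points of $Y$ that positively span $\mathbb R^d$.

As a first illustration, take a box with half-sides $1,\varepsilon,\varepsilon^2$ and divide $\tau_{23}$ by $\varepsilon$. In the limit, the three pairs of faces positively span independent subspaces of dimensions $3$, $2$ and $1$. So $\sigma(Y)\ge4+3+2=9$. This is the count in the machinist's 3-2-1 scheme when each group of locators has its own clamp.

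### A knurled sphere needs $n^2$ contacts

Let $g$ be a $C^\infty$ function on the unit sphere. For small $\varepsilon$, the function $1+\varepsilon g$ is the support function of a convex body with $C^\infty$ boundary. The point with outward normal $v$ is $(1+\varepsilon g(v))v+\varepsilon\nabla g(v)$, where $\nabla$ is the spherical gradient. After changing sign and dividing torques by $\varepsilon$, the normal wrenches are
$$(v,\ \nabla g(v)\wedge v),\qquad |v|=1 .$$

Fix $\eta>0$. The bivectors $b\wedge p$, with $p$ a unit vector within $\eta$ of $e_n$ and $b\perp p$, span the torque space, because such vectors $p$ include a basis of $\mathbb R^n$. Choose a basis $b_j\wedge p_j$, $j=1,\dots,m$, and perturb it so that the $p_j$ are distinct. Let $T$ map it to the standard basis $\beta_1,\dots,\beta_m$ of $\mathbb R^m$.

Choose disjoint caps about the $p_j$, of radius at most $\eta$, on which $|T(b_j\wedge v)-\beta_j|\le\eta$. Let $\chi_j$ be a smooth function with values in $[0,1]$, supported in the $j$th cap and equal to $1$ near $p_j$. Put
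$$g(v)=\delta\sum_j\chi_j(v)\sin(b_j\cdot v/\delta).$$
The torque vanishes outside the caps. On the $j$th cap it is
$$\chi_j(v)\cos(b_j\cdot v/\delta)\;b_j\wedge v+O(\delta).$$
Take $\delta$ so small that $T$ maps the error term into $\eta B$, and that the cosine takes every value in $[-1,1]$ where $\chi_j=1$. After applying $T$ to the torques, the wrench set is within $O(\eta)$ of
$$Y=\{(v,0):|v|=1\}\ \cup\ \{(e_n,s\beta_j):|s|\le1,\ 1\le j\le m\}.$$

This set positively spans $\mathbb R^d$. A subset that does so must contain, for each $j$, a point with $s>0$ and a point with $s<0$. These $2m$ points all have force $e_n$. The subset needs at least $n+1$ different forces, so it has at least $n$ further points. Hence $\sigma(Y)\ge2m+n=n^2$.

### A thin plate with blunted corners needs $n^2+1$ contacts

Let $H=e_n^\perp$. The wrenches of lines in $H$ span a subspace of dimension $m$. The wrenches $w(x,e_n)$ span a complementary subspace of dimension $n$.

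Choose $m$ lines $o_j+\mathbb Rv_j$ in $H$, with $|v_j|=1$, whose wrenches are independent and no two of which are parallel. Scaling all the $o_j$ by a common nonzero factor preserves independence, so we may take them close to $0$. Put $z_j^\pm=o_j\pm v_j$, and let $\Gamma$ be the convex hull of these $2m$ points. Then $\Gamma$ is a neighborhood of $0$ in $H$, and $z_j^\pm$ is the unique maximizer of $\pm v_j\cdot x$ on $\Gamma$.

Form the bipyramid $\operatorname{conv}(\Gamma\cup\{\pm\varepsilon e_n\})$, and blunt its corners by imposing $\pm v_j\cdot(x-z_j^\pm)\le-\varepsilon$. As $\varepsilon\to0$, the normals of the original facets tend to $\pm e_n$. The new facets keep their normals and shrink to the points $z_j^\pm$. The wrench sets therefore converge to
$$Y=\{\pm w(x,e_n):x\in\Gamma\}\ \cup\ \{\pm w(o_j,v_j):1\le j\le m\}.$$
The two parts positively span complementary subspaces, so a positively spanning subset must span each of them separately. This takes at least $n+1$ points of the first part and all $2m$ points of the second. Hence $\sigma(Y)\ge n^2+1$.

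### A serrated frame needs $n^2+n$ contacts

The simplex with vertices $0,e_1,\dots,e_n$ has $d$ edges. Their lines have wrenches proportional to $(e_l,0)$ and $(e_l-e_i,\,e_i\wedge e_l)$, which form a basis. Let $\ell_1,\dots,\ell_d$ be these wrenches, normalized to unit force.

For each edge, take a cross-polytope with half-axis $\varepsilon^2$ along the edge and half-axes $\varepsilon$ perpendicular to it. Place finitely many translates of it with centers on the edge, at spacing at most $\varepsilon^2$ and including both endpoints. The union over all edges has connected interior, so it is a polyhedron.

Every facet of a piece lies within $\varepsilon$ of its edge, and its normal is within $O(\varepsilon)$ of one of the two directions of the edge. So every normal wrench is within $O(\varepsilon)$ of some $\pm\ell_j$. Both signs occur for each $j$: an equatorial vertex of a piece near the middle of the edge belongs to no other piece, and facets of both kinds meet there. The limit is $Y=\{\pm\ell_1,\dots,\pm\ell_d\}$, for which $\sigma(Y)=2d$. This completes the proof of Theorem 1. ∎

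## 8 An Explicit Construction with One More Contact

For smooth objects, compactness can be avoided at the cost of one contact. We use the following theorem of Ivanov and Naszódi [7, Theorem 1]: if the convex hull of a subset of $\mathbb R^m$ contains $B$, then the hull of at most $2m$ of its points contains $B/(6m^2)$.

**Theorem 2.** *Let $K$ be a smooth object with a contact model with bound $\Lambda$, and let the unit ball $D$ be an ellipsoid. For $0<q<Q^*$ there is a set $S$ of at most $n^2+1$ contacts with*
$$Q_1(S)\ge\frac{q}{6m^2+n\Lambda(6m^2+1)} .$$
*In particular, ten frictionless contacts on a smooth solid attain $Q^*/220$.*

*Proof.* Let $u_0,\dots,u_n$ be the vertices of a regular simplex inscribed in the unit sphere. Minimize $\sum_i(Ru_i)\cdot x_i$ over rotations $R$ and points $x_i\in K$. At a minimum, $x_i$ has inward normal $Ru_i$, and stationarity in $R$ gives $\sum_ix_i\wedge Ru_i=0$. The wrenches $w_{x_i}$ therefore sum to zero. They span an $n$-dimensional space $V$ on which the force determines the wrench. The simplex has inradius $1/n$, so their hull contains every element of $V$ whose force has length at most $1/n$.

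Put $\gamma=1/(6m^2)$. In the $m$-dimensional space $\mathbb R^d/V$, the image of $qD$ is an ellipsoid contained in the hull of the image of $X$. The cited theorem gives at most $2m$ points of $X$ such that, for every $b\in qD$, we can write $\gamma b=s+v$ with $s$ in their hull and $v\in V$. Let $S$ consist of their contacts and $x_0,\dots,x_n$.

The forces of $b$ and $s$ have length at most $\Lambda$, so the force of $v$ has length at most $(1+\gamma)\Lambda$. Hence $\gamma b\in\big(1+n\Lambda(1+\gamma)\big)C(S)$, which is the stated bound. For $n=m=3$ and $\Lambda=1$, the denominator is $219$. ∎

## 9 Application to Delicate Objects

For a fragile object, the relevant quantity is the largest force at any one contact. Let $q_k=\sup_{|S|\le k}Q_\infty(S)$. Under Coulomb friction, $1/q_k$ is the infimum of the peak normal forces with which $k$ contacts can resist every unit disturbance.

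**Corollary 1.** *Fix a class, a norm and a Coulomb coefficient $\mu\ge0$, and let $c=c(n,\sqrt{1+\mu^2})$. For every object in the class and every $k\ge k_0$,*
$$\frac{c}{2k_0}\,k\,Q^*\le q_k\le k\,Q^* .$$
*For frictionless objects of the class in their natural norms, $q_{k_0-1}/q_{k_0}$ can be arbitrarily small.*

*Proof.* The upper bound follows from (2). For the lower bound, take $S$ from Theorem 1(a) and replace each contact by $\lfloor k/k_0\rfloor$ distinct allowed points close to it. In each class the allowed set has no isolated points, and the normal is continuous on it. The Minkowski sums therefore approach $\lfloor k/k_0\rfloor\sum_{x\in S}W_x$. By (1) and (2), $q_k\ge\lfloor k/k_0\rfloor\,c\,Q^*$. The last assertion follows from this bound, (2) and Theorem 1(b). ∎

Thus, on a smooth frictionless solid, the ninth contact can lower the peak force by an arbitrarily large factor, and no later contact can.

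## 10 Conclusions

In space, keeping frictionless contact forces within a constant factor of optimal takes more contacts than closure does. For smooth and convex objects it takes fewer than the dimension of wrench space suggests. Spreading the load over a surface saves two of Steinitz's twelve contacts, and connectedness of the contact wrenches saves a third.

Two questions remain open. We have no numerical value for the fraction attained by nine contacts on smooth objects or by ten on convex objects. Also, our lower bounds concern frictionless contacts. We have not determined the thresholds when the friction coefficient is a fixed positive number and the fraction may tend to zero with it.

## Appendix

### Proof of Proposition 1

Let $P=\{y:y\cdot w\le1\text{ for all }w\in X\}$ be the polar of $X$, which is also the polar of $C$. It is compact and has interior points. By John's theorem there are a point $y_0$ and an invertible matrix $A$ with
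$$y_0+AB\subseteq P\subseteq y_0+dAB .\tag{8}$$
The first inclusion says that
$$y_0\cdot w+|A^Tw|\le1\qquad(w\in C).\tag{9}$$
Define
$$s(w)=1-y_0\cdot w,\qquad\phi(w)=A^Tw/s(w).$$
By (9) and $s(0)=1$, we have $s>0$ and $|\phi|\le1$ on $C$. A projective map with positive denominator is continuous and sends segments onto segments. Moreover,
$$(y_0+Az)\cdot w\le1\iff z\cdot\phi(w)\le1\qquad(w\in C).\tag{10}$$

(i) By (10) and (8), the polar of $\phi(X)$ is $A^{-1}(P-y_0)\subseteq dB$.

(ii) Note that $\rho\le1$. Let $y=y_0+Az$ lie in the polar of $Z$. By (10), $|z|\le1/\rho$. For $b\in C\cap-C$, applying (9) to $b$ and $-b$ gives $|y_0\cdot b|+|A^Tb|\le1$. Hence $y\cdot b\le1/\rho$. So $\rho b$ lies in the bipolar of $Z$, which is $\operatorname{conv}(Z\cup\{0\})$.

(iv) For a unit vector $a$, both of the vectors $\pm\pi^Ta/\Lambda'$ belong to $P$. By (8), half their difference lies in $dAB$. So $\pi'=\pi A^{-T}$ has norm at most $d\Lambda'$, and $\pi'\phi(w)=\pi w/s(w)$. Let $\nu'$ be the image under $\phi$ of the measure $s(w)\,d\nu(w)$. Its mass is $\int s\,d\nu=1$ and its mean is $\int A^Tw\,d\nu=0$. The integral identity follows from homogeneity.

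(iii) Apply the norm bound just proved to the force map, with $\Lambda'=\Lambda$. Since $w_x$ has unit force, $1\le d\Lambda|A^Tw_x|$. Since $0\in P$, (8) gives $|A^{-1}y_0|\le d$. Therefore
$$s(w_x)\le1+d|A^Tw_x|\le d(\Lambda+1)|A^Tw_x| .\qquad∎$$

### Proof of Proposition 2

If $Z\subseteq Y$ positively spans a subspace $U$, then Steinitz's theorem in $\mathbb R^d/U$ gives
$$\sigma(Y)\le|Z|+2(d-\dim U).\tag{11}$$
A finite set that has a linear dependency with all coefficients positive positively spans its linear hull. Call such a set a *circuit of rank* $r'$ if it has $r'+1$ elements and spans $r'$ dimensions. By (11), a circuit of rank $r'$ in $Y$ gives $\sigma(Y)\le2d-r'+1$.

Choose a finite positively spanning set $F\subseteq Y$. By hypothesis, some $y\in Y$ lies outside the span of every set of fewer than $r$ elements of $F$. By Carathéodory's theorem, $-y$ is a positive combination of linearly independent elements of $F$, and there must be at least $r$ of them. Together with $y$ they form a circuit of rank at least $r$. ∎

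### Proof of Proposition 3

If $Y$ contains a circuit of rank greater than $n$, then (11) proves the claim. Assume that it does not. By the preceding proof, $Y$ lies in finitely many subspaces of dimension at most $n$. One of them, $V$, has $\nu(V\setminus\ker\pi)>0$. By (B), $\pi V$ is not contained in a hyperplane. Hence $\dim V=n$ and $\pi$ is injective on $V$. Also, $V$ meets $Y_0$.

*Step 1: $Y\setminus V$ is not contained in finitely many lines through $0$.* If $Y_0\not\subseteq V$, then the continuous function $\operatorname{dist}(y/|y|,V)$ takes the value $0$ and a positive value on the connected set $Y_0$. So it takes infinitely many positive values, which proves the claim in this case. If $Y_0\subseteq V$, choose $y\in Y\setminus V$. By (A), $Y$ contains a segment from $y$ to a nonzero point of $V$. The interior points of this segment lie outside $V$ and on different lines.

*Step 2: a dependency modulo $V$.* Let $F\subseteq Y$ be finite and positively spanning. By Step 1, choose $y\in Y\setminus V$ that is not a multiple of any element of $F$. Carathéodory's theorem in $\mathbb R^d/V$ gives $f_1,\dots,f_r\in F$, independent modulo $V$, and $\lambda_i>0$ such that
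$$v=y+\lambda_1f_1+\dots+\lambda_rf_r\in V .$$
Here $r\ge1$, and if $v=0$ then $r\ge2$ by the choice of $y$. Put $R=\{y,f_1,\dots,f_r\}$. The space $U=V+\operatorname{span}R$ has dimension $n+r$.

*Step 3: a generic circuit in $V$.* Draw $y_1,y_2,\dots$ independently from $\nu$. Almost surely, the following statements hold.

1. The sample is a dense subset of the support of $\nu$, and some sample point lies in $V\setminus\{0\}$.
2. Any $n$ or fewer nonzero terms of the sequence $\pi v,\pi y_1,\pi y_2,\dots$ are linearly independent.
3. If a sample point in $V\setminus\{0\}$ lies in the span of finitely many other sample points, then that span contains $V$.

The first statement is standard. The second follows from (B) by conditioning on the earlier terms. The third follows by conditioning on the other points, because (B) and the injectivity of $\pi$ on $V$ show that every proper subspace of $V$ has measure zero.

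A linear functional that is nonnegative on the sample is nonnegative on the support of $\nu$. Since $\nu$ has mean zero, the functional vanishes there. The convex cone generated by the sample is therefore a linear subspace.

Take a sample point $t_0\in V\setminus\{0\}$, and write $-t_0$ as a positive combination of linearly independent sample points. Together with $t_0$ these form a circuit $T$. Applying $\pi$ to its dependency and using statement 2 shows that $T$ has at least $n+1$ elements. By our assumption on ranks, it has exactly $n+1$. By statement 3, its span is $V$.

*Step 4: counting.* Suppose that $v=0$. Then $T\cup R$ positively spans $U$ and has $n+r+2$ elements. Since $r\ge2$, (11) gives
$$\sigma(Y)\le2d-n-r+2\le2d-n .$$

Suppose instead that $v\ne0$. Since $T$ positively spans $V$, we can write $-v$ as a positive combination of a linearly independent subset $T'\subset T$. As $\pi v\ne0$, statement 2 forces $|T'|=n$. The set $T'\cup R$ then spans $U$ and has a dependency with all coefficients positive. It has $n+r+1$ elements, so (11) gives
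$$\sigma(Y)\le2d-n-r+1\le2d-n .\qquad∎$$

## References

1. I. Bárány and R. Karasev. Notes about the Carathéodory number. *Discrete & Computational Geometry*, 48:783–792, 2012.
2. I. Bárány, M. Katchalski, and J. Pach. Quantitative Helly-type theorems. *Proceedings of the American Mathematical Society*, 86(1):109–114, 1982.
3. C. Davis. Theory of positive linear dependence. *American Journal of Mathematics*, 76:733–746, 1954.
4. C. Ferrari and J. Canny. Planning optimal grasps. *IEEE International Conference on Robotics and Automation*, pages 2290–2295, 1992.
5. O. Hanner and H. Rådström. A generalization of a theorem of Fenchel. *Proceedings of the American Mathematical Society*, 2:589–593, 1951.
6. G. Ivanov. A colorful quantitative Helly theorem for volume. arXiv:2609.25671, 2026.
7. G. Ivanov and M. Naszódi. Quantitative Steinitz theorem: a polynomial bound. *Bulletin of the London Mathematical Society*, 56, 2024. arXiv:2212.04308.
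8. F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204, 1948.
9. D. Kirkpatrick, B. Mishra, and C.-K. Yap. Quantitative Steinitz's theorems with applications to multifingered grasping. *Discrete & Computational Geometry*, 7:295–318, 1992.
10. X. Markenscoff, L. Ni, and C. H. Papadimitriou. The geometry of grasping. *International Journal of Robotics Research*, 9(1):61–74, 1990.
11. W. Meyer. Seven fingers allow force-torque closure grasps on any convex polyhedron. *Algorithmica*, 9(3):278–292, 1993.
12. B. Mishra, J. T. Schwartz, and M. Sharir. On the existence and synthesis of multifinger positive grips. *Algorithmica*, 2:541–558, 1987.
13. J. R. Reay. Generalizations of a theorem of Carathéodory. *Memoirs of the American Mathematical Society*, 54, 1965.
14. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.
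15. J. D. Schulman, K. Goldberg, and P. Abbeel. Grasping and fixturing as submodular coverage problems. *International Symposium on Robotics Research*, 2011.
16. M. Teichmann and B. Mishra. Probabilistic algorithms for efficient grasping and fixturing. *Algorithmica*, 26:345–363, 2000.
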